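# Shallow tanh Learning at Fixed Temperature and Dimension Reaches the Ridgelet Transform with Polynomial Width and Time

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

Consider a two-layer tanh network of width $M$, with both layers trained on $N$ samples for time $t$ by noisy gradient descent. Let $\lambda$ be the weight decay of the amplitudes and $\beta$ the temperature. Sonoda [S, Theorem 556] proves that the coefficient measure $\gamma_\theta=\frac1M\sum_ja_j\delta_{z_j}$ tends to the canonical ridgelet transform $u^\dagger\nu_0$ of a representable target. The limit is iterated: first $t\to\infty$, then $M\to\infty$, then $N\to\infty$, and last $\lambda,\lambda/\beta\to0$. Ergodicity is a hypothesis, no training time is given, and the width threshold is exponential in $1/\lambda$.

This paper replaces the iterated limit by one inequality. Assume bounded data, a Gaussian reference law $\nu_0$, a representable target and $\beta\ge\beta_0>0$. Theorem 18 shows that, with high probability over the sample, the error against a bounded test function is of order at most
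$$
\varepsilon_\lambda+\frac1{\sqrt{\lambda N}}+\sqrt{\frac{\beta}{\lambda^4M}}+\sqrt{\frac{\beta\Gamma_0}{\lambda}}\;e^{-c\lambda^4t}.
$$
This holds once $\lambda$ is small, $\lambda N$ exceeds a polylogarithm of $1/\lambda$, and $M\ge\lambda^{-2}$. Here $\varepsilon_\lambda\to0$ is the bias of ordinary Tikhonov regularization, and $\Gamma_0$ measures the entropy and fourth moment of an otherwise arbitrary initial law. The constants may depend on the input dimension.

At any fixed temperature, under a source condition of order $\alpha\in(0,1]$, this has the following consequences.

- Width and time polynomial in $N$ give the error $N^{-\alpha/(2\alpha+1)}$ (Theorem 19). So do polynomially many discrete gradient steps (Theorem 21).
- This rate is minimax over the data laws satisfying the assumptions, for every bounded test function not annihilated by the synthesis operator (Theorem 20).
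- The conditional mean amplitude of the empirical Gibbs minimizer has the same rate in $L^2(\nu_0)$, up to a logarithmic factor.

For the last quantity, [S, Theorems 493, 494] gives the exponent $\alpha/(2\alpha+4)$ under an extra sup-norm hypothesis, and $\alpha/(2\alpha+5)$ with $\beta\to\infty$. For $\alpha=1$, the rates $N^{-1/6}$ and $N^{-1/7}$ become $N^{-1/3}$. A network of width $N^2$ attains this rate on test functions in time $O(N^{4/3}\log N)$.

The exponent $4$ is not claimed to be optimal. For $\beta\to0$, Theorem 17 removes the ergodicity hypothesis and lets $M,t\to\infty$ jointly, but without polynomial constants. Non-Gaussian $\nu_0$, which the static results of [S] allow, is not treated.

**Earlier work.** The ridgelet limit with a frozen hidden layer is due to Sonoda, Ishikawa and Ikeda [SII]. Exponential convergence of mean-field Langevin dynamics is known at infinite width [NWS, C] and at finite width [CRW, Ni, CNZ, N+]. These results rest on log-Sobolev constants that deteriorate exponentially as the regularization vanishes. In the present model the known constant contains $e^{-\|f\|^2/(2\lambda\beta)}$ [S, Theorem 517].

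Wang, Mousavi-Hosseini and Chizat [WMC] show that the standard hypotheses fail when the amplitudes are trained. They obtain a polynomial rate locally, for a bilevel dynamics and a single-neuron target. Chen, Cao, Gu and Zhang [CCGZ] study the loss at infinite width in a kernel-like regime. Shang, Wakayama, Lecué and Suzuki [SWLS] obtain nearly minimax prediction rates for the stationary law in Gaussian index models. For linear estimators, rates of the above type are classical [CDV, BM]; see [TZ] for linear functionals.

The main new ingredient is Theorem 12. It controls one particle in an arbitrary field without a log-Sobolev inequality for that field's Gibbs measure. Borrowed ideas are credited where they are used, and the standard facts (F1)–(F7) are listed in Chapter 7.

## Chapter 2. Setting

This chapter fixes the model. It is that of [S], under the Gaussian confinement used there for the dynamics.

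### 2.1 Features, operators and the canonical ridgelet transform

**Definition 1.** The sample $(x_i,y_i)_{i\le N}$ consists of i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$ with $|X|\le R_X$ and $|Y|\le Y_{\max}$. Put $f(x)=\mathbb E[Y\mid X=x]$. On $Z=\mathbb R^{d+1}$ let
$$\varphi_z(x)=\tanh(z\cdot\bar x),\qquad \bar x=(x,-1),\qquad \nu_0=\mathcal N(0,\sigma^2I).$$
Put $L=\sqrt{R_X^2+1}$. Throughout, $0<\lambda\le1$ and $\kappa=\lambda/\beta$.

Unmarked norms and inner products are those of $L^2(\nu_0)$. Also $\langle r,r'\rangle_N=\frac1N\sum_ir_ir_i'$, $\|u\|_{C^1}=\sup|u|+\sup|\nabla u|$, and $\|\cdot\|_{\mathcal M}$ is the total mass of a signed measure.

**Definition 2.** Let $\phi_x(z)=\varphi_z(x)$ and $\Phi_z=(\varphi_z(x_i))_i$. The *synthesis operator* $S:L^2(\nu_0)\to L^2(P_X)$ is $Su(x)=\langle u,\phi_x\rangle$. Its empirical version is $S_Nu=(Su(x_i))_i$, with adjoint $S_N^*r(z)=\langle\Phi_z,r\rangle_N$. Put $T=S^*S$, $T_N=S_N^*S_N$ and $K_N=S_NS_N^*$. Then $\|T\|\le1$ and
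$$|S_N^*r|\le\|r\|_N,\qquad|\nabla S_N^*r|\le L\|r\|_N.\tag{1}$$

**Definition 3.** Condition **(R)** is that $f=Su^\dagger$ with $u^\dagger\in(\ker S)^\perp$ and $\|u^\dagger\|\le G$. The function $u^\dagger$ is the *canonical ridgelet transform* of $f$. Condition **(SC$_\alpha$)**, for $0<\alpha\le1$, is that moreover $u^\dagger=T^\alpha g_0$ with $\|g_0\|\le G$. Put
$$\varepsilon_\lambda=\|\lambda(T+\lambda)^{-1}u^\dagger\|,\qquad d_\lambda=\log^{3d/2}(e/\lambda),\qquad\tau=\frac{\log(e/\delta)}{\lambda N}\quad(0<\delta<1).$$
By the spectral theorem, $\varepsilon_\lambda\to0$ as $\lambda\to0$ under (R), and $\varepsilon_\lambda\le G\lambda^\alpha$ under (SC$_\alpha$).

Unless stated otherwise, $C$ and $c$ are positive constants depending only on the fixed positive numbers $d,R_X,Y_{\max},\sigma,G,\beta_0$. They may change from line to line.

### 2.2 Gibbs minimizer and noisy gradient descent

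**Definition 4.** Let $\Theta=\mathbb R\times Z$ and $\mu_U=\mathcal N(0,1/\kappa)\otimes\nu_0$. For a law $\rho$ on $\Theta$ put $F_\rho=\int a\Phi_z\,d\rho\in\mathbb R^N$. The *empirical free energy* is $\frac12\|F_\rho-y\|_N^2+\beta\,\mathrm{KL}(\rho\|\mu_U)$.

**Theorem 5** ([S, Theorems 213, 217, 276–282])**.** *The empirical free energy has a unique minimizer $\rho^*$. Put*
$$F^*=F_{\rho^*},\quad r^*=F^*-y,\quad m=-S_N^*r^*/\lambda,\quad q=\int e^{\kappa m^2/2}d\nu_0,\quad w^*=e^{\kappa m^2/2}/q,\quad v=mw^*.$$
*Then*
$$\rho^*=q^{-1}e^{\kappa am(z)}\mu_U=w^*(z)\,\nu_0(dz)\,\mathcal N(m(z),1/\kappa)(da).$$
*Moreover $F^*=S_Nv$, and $\|r^*\|_N,\|F^*\|_N\le\|y\|_N$.*

Thus $m$ is the conditional mean amplitude of $\rho^*$, and $v\nu_0$ is its coefficient measure.

**Definition 6.** For $\theta=(a_j,z_j)_{j\le M}$ put $F_\theta=\frac1M\sum_ja_j\Phi_{z_j}$, $r_\theta=F_\theta-y$ and $\gamma_\theta(g)=\frac1M\sum_ja_jg(z_j)$. *Noisy gradient descent* is the diffusion
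$$
\begin{aligned}
da_j&=-\big[S_N^*r_\theta(z_j)+\lambda a_j\big]dt+\sqrt{2\beta}\,dB_j,\\
dz_j&=-\big[a_j(\nabla S_N^*r_\theta)(z_j)+\beta\sigma^{-2}z_j\big]dt+\sqrt{2\beta}\,dB_j',
\end{aligned}\tag{2}
$$
driven by independent Brownian motions. It does not explode: the first drift is affine in $a$ with bounded coefficients, and given $a$ the second grows linearly in $z$.

Let $\mu_t$ be the law at time $t$ given the sample. The initial law is only required to satisfy
$$\Gamma_0:=1+\frac1M\mathrm{KL}(\mu_0\|\mu_U^{\otimes M})+\mathbb E_{\mu_0}\Big(\frac1{\beta M}\sum_ja_j^2\Big)^2<\infty.$$
For example, $\Gamma_0\le1+3\lambda^{-2}$ when $\mu_0=\mu_U^{\otimes M}$.

## Chapter 3. Structure of the minimizer: comparison with ridge regression

The Gibbs minimizer is compared with ridge regression on the same sample and with the hidden law frozen at $\nu_0$. The comparison is deterministic, and its hypotheses concern only the ridge solution.

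**Definition 7.** Let $\hat u=S_N^*(K_N+\lambda)^{-1}y$ and $\hat r=S_N\hat u-y$, so that $\hat u=-S_N^*\hat r/\lambda$. Put
$$\zeta=\sqrt\kappa\,\|\hat u\|_{C^1},\qquad\eta=\sqrt\kappa\,\|m\|_{C^1}.$$
For bounded $u$ put $\Lambda(u)=\kappa^{-1}\log\int e^{\kappa u^2/2}d\nu_0$, and let $w_u$ be the $\nu_0$-probability density proportional to $e^{\kappa u^2/2}$. By Hölder's inequality and convexity of the square, $\Lambda$ is convex. Its gradient at $u$ is $uw_u$, and Jensen's inequality gives $\Lambda(u)\ge\frac12\|u\|^2$.

**Theorem 8.** *If $(2+L)\zeta\le1$ and $\zeta\|\hat u\|\le\sqrt\beta$, then*
$$\eta\le(2+L)\zeta,\qquad\|m-\hat u\|+\|v-\hat u\|\le C\zeta^2\|\hat u\|.$$

*Proof.* Step 1: we have $m-\hat u=-S_N^*(r^*-\hat r)/\lambda$ and $S_N(v-\hat u)=r^*-\hat r$. Hence
$$\langle v-\hat u,m-\hat u\rangle=-\lambda^{-1}\|r^*-\hat r\|_N^2\le0.\tag{3}$$

Step 2: the normalizing constant. By convexity and (3),
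$$\Lambda(m)-\Lambda(\hat u)\le\langle v,m-\hat u\rangle\le\langle\hat u,m-\hat u\rangle\le\tfrac14\|m\|^2\le\tfrac12\Lambda(m).$$
So $\log q=\kappa\Lambda(m)\le2\kappa\Lambda(\hat u)\le\zeta^2$. Since $q\ge1$ and $\zeta\le1$, the function $\tilde v=\hat ue^{\kappa\hat u^2/2}/q$ satisfies $|\tilde v-\hat u|\le\zeta^2|\hat u|$.

Step 3: the map $s\mapsto se^{\kappa s^2/2}/q$ has derivative at least $1/q\ge1/e$. Thus $\langle v-\tilde v,m-\hat u\rangle\ge e^{-1}\|m-\hat u\|^2$, and (3) gives
$$e^{-1}\|m-\hat u\|^2+\lambda^{-1}\|r^*-\hat r\|_N^2\le\zeta^2\|\hat u\|\,\|m-\hat u\|.$$
It follows that $\|m-\hat u\|\le e\zeta^2\|\hat u\|$ and $\|r^*-\hat r\|_N\le\sqrt\lambda\,\zeta^2\|\hat u\|$.

Step 4: by (1),
$$\eta\le\zeta+(1+L)\beta^{-1/2}\zeta^2\|\hat u\|\le(2+L)\zeta\le1.$$
Therefore $|w^*-1|\le\eta^2$, and $\|v-m\|\le\eta^2\|m\|\le C\zeta^2\|\hat u\|$. □

## Chapter 4. Sample size: the ridge solution

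The estimates follow the usual bias–variance decomposition [CDV, BM]. They include the $C^1$ bound that Theorem 8 requires.

### 4.1 Effective dimension of the tanh feature

**Theorem 9.** *For every sample, $\operatorname{tr}T_N(T_N+\lambda)^{-1}\le Cd_\lambda$.*

*Proof.* Let $k=\lceil\log(e/\lambda)\rceil$. Choose a net of the input ball with mesh $(2ek\sigma^2)^{-1/2}$ and at most $Ck^{d/2}$ points. Let $E\subset L^2(\nu_0)$ be spanned by the $x$-derivatives of $\phi_x$ of order less than $k$ at these points. Then $\dim E\le Ck^{3d/2}$.

Since $|\tanh|\le\tan1<2$ on the strip $|\operatorname{Im}|\le1$, Cauchy's estimate gives $|\tanh^{(k)}|\le2\,k!$ on $\mathbb R$. Taylor expansion about the nearest net point $x'$ yields
$$\operatorname{dist}(\phi_x,E)^2\le4\int|z\cdot(\bar x-\bar x')|^{2k}d\nu_0\le4(2k\sigma^2|x-x'|^2)^k\le4\lambda.$$
Splitting the trace over $E$ and $E^\perp$ bounds it by $\dim E+\lambda^{-1}\max_i\operatorname{dist}(\phi_{x_i},E)^2$. □

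### 4.2 Bias, noise and the uniform bound

**Theorem 10.** *Assume (R) and $\tau\le1$, and fix $g\in L^2(\nu_0)$. With probability at least $1-\delta$,*
$$
\begin{gathered}
\|\hat u-u^\dagger\|\le C\big(\varepsilon_\lambda+\sqrt{d_\lambda\tau}\big),\qquad
|\langle g,\hat u-u^\dagger\rangle|\le C\|g\|\big(\varepsilon_\lambda+\sqrt\tau\big),\\
\lambda\|\hat u\|_{C^1}^2\le C(\varepsilon_\lambda+\tau).
\end{gathered}
$$

*Proof.* Put $\xi_i=y_i-f(x_i)$. Almost surely $\hat u=(u^\dagger-b_N)+\Xi$, where
$$b_N=\lambda(T_N+\lambda)^{-1}u^\dagger,\qquad\Xi=S_N^*(K_N+\lambda)^{-1}\xi.$$
Each of the $d+5$ concentration bounds below is applied at level $\delta/(d+5)$.

Step 1: the bias. Let $b=\lambda(T+\lambda)^{-1}u^\dagger$ and $\omega^2=G\varepsilon_\lambda$. Then
$$\|Sb\|_{L^2(P_X)}^2+\lambda\|b\|^2=\lambda\langle u^\dagger,b\rangle\le\lambda\omega^2.$$
The i.i.d. vectors $Sb(x_i)\phi_{x_i}$ thus have norm at most $\omega$ and second moment at most $\lambda\omega^2$. By (F5), $\|(T_N-T)b\|\le C\lambda\omega\sqrt\tau$. Since $b_N=b+(T_N+\lambda)^{-1}(T-T_N)b$,
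$$\|b_N\|\le\varepsilon_\lambda+C\omega\sqrt\tau\le C(\varepsilon_\lambda+\tau).$$
Moreover $u^\dagger-b_N=\lambda^{-1}S_N^*S_Nb_N$ and $\|S_Nb_N\|_N^2\le\lambda\langle u^\dagger,b_N\rangle$. By (1), $\lambda\|u^\dagger-b_N\|_{C^1}^2\le C(\varepsilon_\lambda+\tau)$.

Step 2: the noise in $L^2$. Given the inputs, the $\xi_i$ are independent, centered and bounded by $2Y_{\max}$. Write $\Xi=\sum_i\xi_ih_i$ with $h_i=N^{-1}(T_N+\lambda)^{-1}\phi_{x_i}$. Then $\sum_ih_i\otimes h_i=N^{-1}T_N(T_N+\lambda)^{-2}$. This operator has norm at most $1/(4\lambda N)$, and trace at most $Cd_\lambda/(\lambda N)$ by Theorem 9. So (F5) gives
$$|\langle g,\Xi\rangle|\le C\|g\|\sqrt\tau,\qquad\|\Xi\|\le C\sqrt{d_\lambda\tau}.$$

Step 3: the noise in $C^1$. With the contraction $P_\lambda=\lambda(K_N+\lambda)^{-1}$ we have $\lambda\Xi(z)=\langle P_\lambda\Phi_z,\xi\rangle_N$. Since $\partial_k\varphi_z(x)=\bar x_k(1-\varphi_z(x)^2)$, the sets $\{P_\lambda\Phi_z\}_z$ and $\{P_\lambda\partial_k\Phi_z/(2L)\}_z$ are $1$-Lipschitz images of $\{\Phi_z\}_z$ inside the unit ball. By (F6), $\lambda\|\Xi\|_{C^1}\le C\sqrt{\lambda\tau}$, that is, $\lambda\|\Xi\|_{C^1}^2\le C\tau$. □

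## Chapter 5. Dynamics: polynomial width and time

The sample is fixed throughout this chapter. The goal is to bound the distance from $\mu_t$ to $\rho^{*\otimes M}$ with constants polynomial in $1/\lambda$.

**Definition 11.** Let $\beta\ge\beta_0$, and put
$$\bar Y=Y_{\max}/\sqrt{\beta_0},\qquad K_0=16(1+\bar Y^2),\qquad\eta_0=e^{-K_0}/4.$$
The *normalized variables* are $a/\sqrt\beta$ and $y/\sqrt\beta$. In these variables $\mu_U$ and $\rho^*$ become the corresponding measures for $\beta=1$ and $\kappa=\lambda$, with $\|y\|_N\le\bar Y$. The numbers $\eta$ and $\Gamma_0$ are unchanged. Equation (2) becomes the equation for $\beta=1$, except that the $z$-part of the generator is multiplied by $\beta$.

**Sections 5.1 and 5.2 use the normalized variables and assume $\eta\le\eta_0$.**

### 5.1 One particle in an arbitrary field

A particle in the field of a residual $r$ has equilibrium hidden density proportional to $e^{\lambda n^2/2}$, where $n=-S_N^*r/\lambda$. This weight can be exponentially large in $1/\lambda$, but it is always at least $1$. The next proof uses only the lower bound.

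**Theorem 12.** *Let $r\in\mathbb R^N$, $n=-S_N^*r/\lambda$ and $D=\|r-r^*\|_N$. Let $\rho=p\mu_U$ be a probability measure with $p$ smooth and positive and $\int a^2d\rho<\infty$. Put*
$$\psi_a=\partial_a\log p-\lambda n,\qquad\psi_z=\nabla_z\log p-\lambda a\nabla n,$$
*and suppose that $E_a=\|\psi_a\|_{L^2(\rho)}$ and $E_z=\|\psi_z\|_{L^1(\rho)}$ are finite. Then*
$$P:=\langle r-r^*,F_\rho-F^*\rangle_N\le\tfrac12D^2+C\lambda^{-3}E_a^2+C\lambda^{-1/2}\min(D,1)\,E_z.$$

*Proof.* Let $\nu=w\nu_0$ be the hidden marginal of $\rho$, and let $m_\rho(z)=\mathbb E_\rho[a\mid z]$. Put $h=n-m$ and $H=\sqrt\lambda\,\|h\|_{L^2(\nu)}$. By (1), $|h|\le D/\lambda$.

Step 1: approximate stationarity. The hypotheses give $\nabla p\in L^1(\mu_U)$, so $w\in W^{1,1}(\nu_0)$. Gaussian integration by parts in $a$, and differentiation under the integral in $z$, give
$$\lambda(m_\rho-n)=\mathbb E_\rho[\psi_a\mid z],\qquad\nabla\log w=\mathbb E_\rho[\psi_z\mid z]+\lambda m_\rho\nabla n.$$
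Hence $\|m_\rho-n\|_{L^2(\nu)}\le E_a/\lambda$. Also, $\tilde w=we^{-\lambda n^2/2}$ satisfies $\nabla\log\tilde w=\mathbb E_\rho[\psi_z+\psi_a\nabla n\mid z]$. Since $\tilde w\le w$, (F2) gives
$$\Big\|\tilde w-\int\tilde w\,d\nu_0\Big\|_{L^1(\nu_0)}\le\mathcal E:=2\sigma\big(E_z+\|\nabla n\|_\infty E_a\big).\tag{4}$$

Step 2: decomposition. We have $P=-\lambda\int h\,(m_\rho w-mw^*)\,d\nu_0$ and
$$m_\rho w-mw^*=(m_\rho-n)w+hw+m(w-w^*).$$
Therefore
$$P\le\lambda^{-1/2}HE_a-H^2+R,\qquad R:=-\lambda\int hm\,(w-w^*)\,d\nu_0.\tag{5}$$

Step 3: the case $H^2+D^2\ge K_0$. Since $\lambda\int hmw^*d\nu_0=-\langle r-r^*,F^*\rangle_N$,
$$R\le\eta H+\bar YD\le\sqrt{1+\bar Y^2}\,\sqrt{H^2+D^2}\le\tfrac14(H^2+D^2).$$

Step 4: the case $H^2+D^2<K_0$. Now $\|r\|_N\le C$, so $\mathcal E\le C(E_z+E_a/\lambda)$. Put $\chi=e^{-\lambda(n^2-m^2)/2}$ and $\bar\chi=\int\chi\,d\nu$. Jensen's inequality gives
$$\bar\chi\ge e^{-H^2/2-\eta H}\ge e^{-K_0}\ge4\eta.$$
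The function $s\mapsto e^{-s^2/2}$ is $e^{-1/2}$-Lipschitz, and $e^{\lambda m^2/2}\le e^{1/2}$. Thus $|\chi-1|\le\sqrt\lambda\,|h|$, and $\|\chi-\bar\chi\|_{L^2(\nu)}\le H$.

Multiplying the function in (4) by $e^{\lambda m^2/2}\le2$ shows that $\chi w$ is within $2\mathcal E$ of a multiple of $w^*$ in $L^1(\nu_0)$. Integrating shows that the multiplier is within $2\mathcal E$ of $\bar\chi$. So $\|\chi w-\bar\chi w^*\|_{L^1(\nu_0)}\le4\mathcal E$. Consequently
$$
\begin{aligned}
R&=\frac\lambda{\bar\chi}\int hm(\chi-\bar\chi)\,d\nu-\frac\lambda{\bar\chi}\int hm(\chi w-\bar\chi w^*)\,d\nu_0\\
&\le\frac\eta{\bar\chi}\big(H^2+4\lambda^{-1/2}D\mathcal E\big)\le\tfrac14H^2+\lambda^{-1/2}D\mathcal E.
\end{aligned}
$$

Step 5: in both cases (5) gives
$$P\le\lambda^{-1/2}HE_a-\tfrac34H^2+\tfrac14D^2+C\lambda^{-1/2}D\,\mathbf 1_{\{D^2<K_0\}}\big(E_z+E_a/\lambda\big).$$
Apply Young's inequality to the two terms containing $E_a$. □

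### 5.2 The finite particle system

**Definition 13.** Let $\pi_M\propto e^{-M\|r_\theta\|_N^2/2}\mu_U^{\otimes M}$ be the invariant law. Put $A(\theta)=\frac1M\sum_ja_j^2$ and $D(\theta)=\|F_\theta-F^*\|_N\le\sqrt A+\bar Y$. For a law $\mu$ on $\Theta^M$ put
$$\mathcal G(\mu)=\frac1M\mathrm{KL}(\mu\|\rho^{*\otimes M})+\frac12\mathbb E_\mu D^2,\qquad\mathcal I(\mu)=\frac1M\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\pi_M}\Big|^2.$$
By Theorem 5, $\rho^{*\otimes M}\propto e^{-M\langle r^*,F_\theta\rangle_N}\mu_U^{\otimes M}$. Completing the square, as in [Ni] and [S, Theorem 534], gives
$$\pi_M\propto e^{-MD^2/2}\rho^{*\otimes M},\qquad\mathcal G(\mu)=M^{-1}\mathrm{KL}(\mu\|\pi_M)+\text{const}.\tag{6}$$

**Theorem 14.** *Let $M\ge\lambda^{-2}$. If $\mu$ has a smooth positive density and $\mathbb E_\mu A<\infty$, then*
$$\mathbb E_\mu D^2\le C\lambda^{-3}\,\mathcal I(\mu)+\frac{C(1+\mathbb E_\mu A)}{\lambda M}.$$

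*Proof.* Assume $\mathcal I(\mu)<\infty$. Following Chen, Ren and Wang [CRW], condition on all particles but the $j$th. Write $\mathbb E_j$ for this conditional expectation and $\rho_j$ for the conditional law. Put
$$r_j=r_\theta-\frac{a_j\Phi_{z_j}}M,\quad D_j=\|r_j-r^*\|_N,\quad A_j=\mathbb E_ja_j^2,\quad I_j=\mathbb E_j\Big|\nabla_{\theta_j}\log\frac{d\mu}{d\pi_M}\Big|^2.$$

Step 1: the residual $r_j$ does not depend on $\theta_j$, so Theorem 12 applies to $(r_j,\rho_j)$ almost surely. Differentiating $\log\pi_M$ gives
$$(\psi_a,\psi_z)=\nabla_{\theta_j}\log\frac{d\mu}{d\pi_M}-\frac1M\Big(a_j\|\Phi_{z_j}\|_N^2,\;a_j^2\langle\nabla\Phi_{z_j},\Phi_{z_j}\rangle_N\Big).$$
Thus $E_a^2\le2I_j+2A_j/M^2$ and $E_z\le\sqrt{I_j}+LA_j/M$. Young's inequality and $M\ge\lambda^{-2}$ give
$$\mathbb E_j\langle r_j-r^*,a_j\Phi_{z_j}-F^*\rangle_N\le\tfrac35D_j^2+C\lambda^{-3}I_j+\frac{CA_j}{\lambda M}.\tag{7}$$

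Step 2: pointwise,
$$D^2=\frac1M\sum_j\langle r_\theta-r^*,a_j\Phi_{z_j}-F^*\rangle_N\le\frac1M\sum_j\langle r_j-r^*,a_j\Phi_{z_j}-F^*\rangle_N+\frac{A+\bar Y\sqrt A}M.$$
Also $D_j^2\le\frac54D^2+5a_j^2/M^2$ and $\frac1M\sum_j\mathbb E_\mu I_j=\mathcal I(\mu)$. Take expectations and insert (7). The right side then contains $\frac34\mathbb E_\mu D^2$, which is finite and can be absorbed. □

**Theorem 15.** *For $M\ge\lambda^{-2}$ and $t\ge0$,*
$$\mathcal G(\mu_t)\le C\Big(\Gamma_0e^{-c\lambda^4t}+\frac1{\lambda^3M}\Big).$$

*Proof.* Step 1: moments. Let $A_0=(1+\bar Y^2)/\lambda$ and $\Psi=(A-A_0)_+^2$. The drift of $A$ is
$$-2\lambda A-2\langle F_\theta-y,F_\theta\rangle_N+2\le-2\lambda(A-A_0),$$
and its quadratic variation has rate $8A/M$. By Itô's formula, the drift of $\Psi$ is at most
$$-4\lambda\Psi+\frac{8(A_0+\sqrt\Psi)}M\le-3\lambda\Psi+\frac C{\lambda M}.$$
Localization and Fatou's lemma give
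$$\mathbb E_{\mu_t}\Psi\le\Gamma_0e^{-3\lambda t}+\frac C{\lambda^2M}.\tag{8}$$
We also have $A\le A_0+1+\Psi$ and $AD^2\le2A_0D^2+16\Psi$. For the latter, note that $D^2\le4A$ and $A\le2(A-A_0)$ when $A>2A_0$.

Step 2: the log-Sobolev inequality at the minimizer. As in [S, Theorem 508], $\rho^*$ is the image of $\mathcal N(0,1)\otimes w^*\nu_0$ under the shear $(s,z)\mapsto(\lambda^{-1/2}s+m(z),z)$. The oscillation of $\log w^*$ is at most $\frac12$, and $|\nabla m|^2\le1/\lambda$. By (F1) and the chain rule, with $\ell=\log(d\mu/d\rho^{*\otimes M})$,
$$\mathrm{KL}(\mu\|\rho^{*\otimes M})\le C\sum_j\mathbb E_\mu\big[\lambda^{-1}|\partial_{a_j}\ell|^2+|\nabla_{z_j}\ell|^2\big].$$
By (1), $|\partial_{a_j}(MD^2/2)|\le D$ and $|\nabla_{z_j}(MD^2/2)|\le L|a_j|D$. So (6) gives
$$\mathcal G(\mu)\le C\lambda^{-1}\mathcal I(\mu)+C\,\mathbb E_\mu\big[(\lambda^{-1}+A)D^2\big].$$
Insert Step 1 and Theorem 14. For $s>0$ this yields
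$$\mathcal G(\mu_s)\le C\lambda^{-4}\mathcal I(\mu_s)+C\Big(\frac1{\lambda^3M}+\Gamma_0e^{-3\lambda s}\Big).\tag{9}$$

Step 3: dissipation. Write $\mathcal G_s=\mathcal G(\mu_s)$. Since $\log(d\rho^*/d\mu_U)=\lambda am-\log q$, with $\lambda|m|\le1$ and $\log q\le\frac12$, we have $\mathcal G_0\le C\Gamma_0$. By (F3) and (6), for $s\le s'$,
$$\mathcal G_{s'}+\min(1,\beta_0)\int_s^{s'}\mathcal I(\mu_u)\,du\le\mathcal G_s.$$
In particular $\mathcal G_s$ is nonincreasing. Let $\vartheta$ be the last term of (9) at $s=t/2$. For $t/2\le s\le s'\le t$ we obtain
$$(\mathcal G_{s'}-\vartheta)\big(1+c\lambda^4(s'-s)\big)\le\mathcal G_s-\vartheta.$$
Iterating over finer and finer partitions of $[t/2,t]$ gives $\mathcal G_t\le\vartheta+e^{-c\lambda^4t/2}\mathcal G_0$. □

### 5.3 The coefficient measure

This section returns to the original variables.

**Theorem 16.** *Let $\beta\ge\beta_0$, $\eta\le\eta_0$, $M\ge\lambda^{-2}$ and $t\ge0$. For every bounded measurable $g$,*
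$$\big(\mathbb E_{\mu_t}|\gamma_\theta(g)-\langle g,v\rangle|^2\big)^{1/2}\le C\|g\|_\infty\mathcal R,\qquad\mathcal R:=\sqrt{\frac\beta{\lambda^4M}}+\sqrt{\frac{\beta\Gamma_0}\lambda}\,e^{-c\lambda^4t}.$$

*Proof.* Let $\|g\|_\infty=1$ and $\Delta=\gamma_\theta(g)-\langle g,v\rangle$. Under $\rho^*$, the variable $ag(z)$ has mean $\langle g,v\rangle$. Its modulus is at most $\kappa^{-1/2}(|W|+1)$, where $W=\sqrt\kappa\,(a-m(z))$ is standard normal.

Under $\rho^{*\otimes M}$, therefore, $\Delta$ is an average of $M$ independent centered sub-Gaussian variables, and $\mathbb E\exp(c\kappa M\Delta^2)\le2$. By (F4),
$$c\kappa M\,\mathbb E_{\mu_t}\Delta^2\le\mathrm{KL}(\mu_t\|\rho^{*\otimes M})+\log2.$$
Apply Theorem 15. □

**Theorem 17.** *For every $\lambda\in(0,1]$ and $\beta>0$, Theorem 16 holds without the hypothesis on $\eta$, if $C$ and $c$ may also depend on $\lambda$ and $\beta$. They remain independent of $N$, $M$ and the sample.*

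*Proof.* Take $\beta_0=\beta$ and normalize. By (1), $\eta\le\bar\eta:=(1+L)\bar Y/\sqrt\lambda$. In Theorem 12 replace $K_0$ by $16(\bar\eta^2+\bar Y^2)$. Steps 1–3 then give the same conclusions.

In the case of Step 4, $\|n\|_{C^1}\le C$. Multiplying the function in (4) by $e^{\lambda n^2/2}$ and normalizing gives $\|w-w_n\|_{L^1(\nu_0)}\le C\mathcal E$. Convexity of $\Lambda$ gives $\langle h,nw_n-mw^*\rangle\ge0$. Therefore
$$P\le-\lambda\int h\,(m_\rho w-nw_n)\,d\nu_0\le CD(E_a+E_z),$$
and Theorem 12 follows. In the proofs of Theorems 14–16, replacing $\eta\le1$ by $\eta\le\bar\eta$ only changes the constants. □

Together with [S, Theorem 427], this proves the conclusion of [S, Theorem 556] for the dynamics (2) throughout the range $\lambda,\kappa\to0$. No ergodicity hypothesis is needed, and $M$ and $t$ may tend to infinity at arbitrary relative speeds if $\Gamma_0$ stays bounded.

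## Chapter 6. The joint limit and its rate

The three preceding chapters are now combined. The resulting rate is shown to be optimal and is transferred to discrete time.

### 6.1 The main estimate

**Theorem 18.** *There are constants $C,c>0$ with the following property. In the setting of Definition 1, assume (R), $\beta\ge\beta_0$ and $\varepsilon_\lambda+d_\lambda\tau\le c$. Fix a bounded measurable $g$. Then the following hold with probability at least $1-\delta$ over the sample.*

*(a) The Gibbs minimizer satisfies*
$$\|m-u^\dagger\|+\|v-u^\dagger\|\le C\big(\varepsilon_\lambda+\sqrt{d_\lambda\tau}\big).$$

*(b) For all $M\ge\lambda^{-2}$, all $t\ge0$ and all initial laws with $\Gamma_0<\infty$,*
$$\Big(\mathbb E_{\mu_t}\Big|\gamma_\theta(g)-\int gu^\dagger d\nu_0\Big|^2\Big)^{1/2}\le C\|g\|_\infty\Bigg(\varepsilon_\lambda+\sqrt{\frac{\log(e/\delta)}{\lambda N}}+\sqrt{\frac\beta{\lambda^4M}}+\sqrt{\frac{\beta\Gamma_0}\lambda}\,e^{-c\lambda^4t}\Bigg).$$

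*(c) For the same $M$, $t$ and initial laws,*
$$\|\mathbb E_{\mu_t}\gamma_\theta-u^\dagger\nu_0\|_{\mathcal M}\le C\big(\varepsilon_\lambda+\sqrt{d_\lambda\tau}+\mathcal R\big).$$

*Proof.* On the event of Theorem 10, $\|\hat u\|\le C$ and $\zeta^2\le C(\varepsilon_\lambda+\tau)/\beta_0$. Choose $c$ so small that $(2+L)\zeta\le\eta_0$ and $\zeta\|\hat u\|\le\sqrt{\beta_0}$. Theorem 8 then gives $\eta\le\eta_0$ and
$$\|m-\hat u\|+\|v-\hat u\|\le C(\varepsilon_\lambda+\tau).$$
With Theorem 10, this proves (a) and $|\langle g,v-u^\dagger\rangle|\le C\|g\|(\varepsilon_\lambda+\sqrt\tau)$. Adding Theorem 16 proves (b).

Theorem 16 holds for all test functions at once, so $\|\mathbb E_{\mu_t}\gamma_\theta-v\nu_0\|_{\mathcal M}\le C\mathcal R$. Hence (c) follows from (a). □

### 6.2 Joint schedules

**Theorem 19.** *Assume the setting of Definition 1, and let $g$ be bounded and measurable.*

*(i) Under (R), $\gamma_{\theta_t}(g)\to\int gu^\dagger d\nu_0$ in probability along every schedule with $\beta\ge\beta_0$ and*
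$$\lambda\to0,\qquad\frac{\lambda N}{d_\lambda}\to\infty,\qquad\frac{\lambda^4M}\beta\to\infty,\qquad\frac{\lambda^4t}{\log(e+\beta\Gamma_0/\lambda)}\to\infty.$$

*(ii) Under (SC$_\alpha$), let $\beta=\beta_0$ and*
$$\lambda=N^{-\frac1{2\alpha+1}},\qquad M\ge N^{\frac{2\alpha+4}{2\alpha+1}},\qquad t\ge CN^{\frac4{2\alpha+1}}\log(N\Gamma_0).$$
*Let $N$ exceed a threshold depending only on $\alpha$, $\delta$ and the fixed constants. Then, with probability at least $1-\delta$, the left side of Theorem 18(b) is at most*
$$C\|g\|_\infty\sqrt{\log(e/\delta)}\;N^{-\frac\alpha{2\alpha+1}},$$
*and the left sides of Theorem 18(a) and (c) are at most $C\sqrt{\log(e/\delta)}\,(\log N)^{3d/4}N^{-\alpha/(2\alpha+1)}$.*

*Proof.* In (i), for each fixed $\delta$ the hypotheses of Theorem 18 eventually hold, and all four terms in (b) tend to zero. In (ii), $\varepsilon_\lambda\le G\lambda^\alpha$, $\tau=\lambda^{2\alpha}\log(e/\delta)$ and $\mathcal R\le C\lambda^\alpha$. □

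### 6.3 Optimality of the sample rate

If $Sg$ vanishes on the input ball, then $\langle g,u^\dagger\rangle=0$ for every target and there is nothing to estimate. For every other test function, the rate of Theorem 19(ii) cannot be improved uniformly over the data laws.

**Theorem 20.** *Let $\alpha\in(0,1]$, and let $g\in L^2(\nu_0)$ satisfy $Sg(x)\ne0$ for some $|x|\le R_X$. There is $c_g>0$, independent of $N$, such that the following holds for all large $N$. For every estimator $\hat I$, some law of $(X,Y)$ satisfying Definition 1 and (SC$_\alpha$) has*
$$\mathbb P\big(|\hat I-\langle g,u^\dagger\rangle|\ge c_gN^{-\alpha/(2\alpha+1)}\big)\ge\tfrac14.$$

*Proof.* The argument is Le Cam's two-point method.

Step 1: choose distinct points $x,x'$ of the ball such that $Sg$ is nonzero at one of them. The vectors $\bar x$ and $\bar x'$ are linearly independent. So $\phi_x$ and $\phi_{x'}$ have different zero sets and span a plane, to which $g$ is not orthogonal.

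The unit vectors of this plane orthogonal to $\phi_x$ and to $\phi_{x'}$ also span it. After exchanging $x$ and $x'$ if necessary, the unit vector $e_0\perp\phi_x$ satisfies $\langle g,e_0\rangle\ne0$.

Step 2: take $P_X=(1-p)\delta_x+p\delta_{x'}$, so that $T=(1-p)\phi_x\otimes\phi_x+p\,\phi_{x'}\otimes\phi_{x'}$. Its smaller eigenvalue $s_p$ on the plane is continuous in $p$ and positive for $0<p<1$. At $p=0$ it is zero and simple. Hence a corresponding unit eigenvector $e_p$ tends to $e_0$ as $p\to0$. For large $N$ we can choose $p$ with
$$G^2s_p^{2\alpha+1}=\frac{Y_{\max}^2}{16N},\qquad|\langle g,e_p\rangle|\ge\tfrac12|\langle g,e_0\rangle|,\qquad Gs_p^\alpha\le\tfrac12Y_{\max}.$$

Step 3: let $u_\pm=\pm Gs_p^\alpha e_p=T^\alpha(\pm Ge_p)$. Let $Y\in\{\pm Y_{\max}\}$ have conditional mean $Su_\pm$. Both laws satisfy (SC$_\alpha$), with $u^\dagger=u_\pm$, and the conditional probabilities lie in $[\frac14,\frac34]$. Bounding KL by $\chi^2$, the divergence between the two sample laws is at most
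$$\frac{16N}{3Y_{\max}^2}\|Su_+\|_{L^2(P_X)}^2=\frac13.$$
By Pinsker's inequality, every test between them errs with probability at least $\frac14$ under one of them. The two values of $\langle g,u^\dagger\rangle$ differ by at least $Gs_p^\alpha|\langle g,e_0\rangle|$, which has order $N^{-\alpha/(2\alpha+1)}$. □

Taking $g=\phi_x$ gives the same lower bound in $L^2(\nu_0)$ and in total mass. So the rates for Theorem 18(a) and (c) are minimax up to the logarithmic factor.

### 6.4 Discrete gradient steps

**Theorem 21.** *Let $\beta=\beta_0$, $M\ge\lambda^{-2}$ and $\mu_0=\mu_U^{\otimes M}$. Let $\mathbf b$ be the drift of (2). For a step size $s\le1$, consider*
$$\theta^{(k+1)}=\theta^{(k)}+s\,\mathbf b(\theta^{(k)})+\sqrt{2\beta s}\,W_k,\qquad\theta^{(0)}\sim\mu_0,$$
*with independent standard Gaussian vectors $W_k$. For $t=ks$ and every sample,*
$$\|\mathrm{Law}(\theta^{(k)})-\mu_t\|_{\mathrm{TV}}\le C\sqrt s\,(M+t)^{9/2}.$$
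*In particular, in the setting of Theorem 19(ii) with $s\le(M+t)^{-10}$,*
$$\gamma_{\theta^{(k)}}(g)-\int gu^\dagger d\nu_0=O_{\mathbb P}\big(N^{-\alpha/(2\alpha+1)}\big),$$
*and $M$ and $k$ can be taken polynomial in $N$.*

*Proof.* We use the Girsanov comparison of Dalalyan [D]. Put $V=M+t$, and let $|a|$ and $|z|$ be the Euclidean norms over all particles. The first two derivatives of $\varphi_z$ are bounded, and $\|r_\theta\|_N\le|a|/\sqrt M+Y_{\max}$. Hence
$$|\mathbf b|\le C(\sqrt M+|a|^2+|z|),\qquad\|\nabla\mathbf b\|_{\mathrm{op}}\le C(1+|a|^2).$$
Along (2), $|a|^2$ has drift at most $CM$ and quadratic variation of rate $8\beta|a|^2$. Itô's formula for its powers gives $\||a|^2\|_{L^4}\le C(M/\lambda+Mt)\le CV^2$ up to time $t$.

The vector $z$ is an Ornstein–Uhlenbeck process with forcing bounded by $C(1+|a|^2)$. Thus $\|z\|_{L^4}+\|\mathbf b\|_{L^4}\le CV^2$.

For $0\le u-u'\le s$ and $u\le t$, it follows that $\|\theta_u-\theta_{u'}\|_{L^4}\le C\sqrt s\,V^2$. Therefore $\mathbb E|\mathbf b(\theta_u)-\mathbf b(\theta_{u'})|^2\le CsV^8$. The interpolated scheme also has finite moments of all orders, so (F7) bounds the relative entropy of the two path laws by $CsV^9$. Pinsker's inequality gives the first claim. The second follows from Theorem 19(ii) and Markov's inequality. □

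## Chapter 7. Material from the literature

The following standard results were used without proof. Here $C$ is an absolute constant and $\ell_\delta=\log(e/\delta)$.

**(F1) Gross, tensorization, Holley–Stroock** [BGL, Chapter 5]. The measure $\pi=\mathcal N(0,\sigma^2I)$ satisfies $\mathrm{KL}(\mu\|\pi)\le\frac{\sigma^2}2\mathbb E_\mu|\nabla\log(d\mu/d\pi)|^2$. Such inequalities pass to products, with the largest constant. Reweighting $\pi$ by $e^\psi$ multiplies the constant by at most $e^{\operatorname{osc}\psi}$.

**(F2) Gaussian $L^1$-Poincaré inequality** (Maurey–Pisier [Pis]). For $h\in W^{1,1}(\nu_0)$, $\|h-\int h\,d\nu_0\|_{L^1(\nu_0)}\le\sigma\sqrt{\pi/2}\,\|\nabla h\|_{L^1(\nu_0)}$.

**(F3) Entropy dissipation** [BGL, Chapters 3 and 5]. Let $\pi\propto e^{-U}$ be a probability measure with $U$ smooth, and let $Q$ be a constant positive definite matrix. Suppose $d\theta=-Q\nabla U\,dt+\sqrt{2Q}\,dB$ does not explode and $\mathrm{KL}(\mu_0\|\pi)<\infty$. Then $\mu_t$ has a smooth positive density for $t>0$, and for $s\le t$,
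$$\mathrm{KL}(\mu_t\|\pi)+\int_s^t\mathbb E_{\mu_u}\big|Q^{1/2}\nabla\log(d\mu_u/d\pi)\big|^2du\le\mathrm{KL}(\mu_s\|\pi).$$
This is de Bruijn's identity for relative densities bounded above and below. It extends by truncation and lower semicontinuity.

**(F4) Donsker–Varadhan** [S, Theorem 830]. For measurable $h\ge0$, $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^h$.

**(F5) Hoeffding and Bernstein in Hilbert space** [Pin]. Let $V_i$ be independent and centered, with $\|V_i\|\le b_i$. Each of the following holds with probability at least $1-\delta$:
$$\Big\|\sum V_i\Big\|\le C\Big(\ell_\delta\sum b_i^2\Big)^{1/2},\qquad\Big\|\sum V_i\Big\|\le C\ell_\delta\max b_i+C\Big(\ell_\delta\sum\mathbb E\|V_i\|^2\Big)^{1/2}.$$

**(F6) Dudley's tail bound** [V, Theorem 8.1.6]. Let $\mathcal V$ lie in the unit ball of $\|\cdot\|_N$, with $\epsilon$-covering numbers at most $(b/\epsilon)^k$ for $\epsilon\le\frac12$. Let the $\xi_i$ be independent, centered and bounded by $B$. With probability at least $1-\delta$, $\sup_{u\in\mathcal V}|\langle u,\xi\rangle_N|\le C_{b,k}B\sqrt{\ell_\delta/N}$. The set $\{\Phi_z\}_z$ satisfies the covering bound with $b=8$ and $k=6(d+1)$ [S, Theorem 307].

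**(F7) Girsanov's entropy bound** [La, Lemma 4.4]. Consider two well-posed equations with the same initial law, noise $\sqrt{2\beta}\,dB$, and adapted drifts $\mathbf b,\mathbf b'$. Suppose $J=\int_0^t|\mathbf b-\mathbf b'|^2du$ has finite mean under both path laws. Then the relative entropy of the first law with respect to the second is at most $\mathbb EJ/(4\beta)$, the mean being taken under the first.

## References

- [BGL] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BM] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. arXiv:1604.04054.
- [C] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
- [CCGZ] Z. Chen, Y. Cao, Q. Gu, T. Zhang. A generalized neural tangent kernel analysis for two-layer neural networks. arXiv:2002.04026.
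- [CDV] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7 (2007).
- [CNZ] S. Chewi, A. Nitanda, M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- [CRW] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- [D] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79 (2017).
- [La] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* 4 (2023).
- [Ni] A. Nitanda. Improved particle approximation error for mean field neural networks. arXiv:2405.15767.
- [N+] A. Nitanda, A. Lee, D. Tan Xing Kai, M. Sakaguchi, T. Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.
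- [NWS] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS 2022.
- [Pin] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22 (1994).
- [Pis] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [S] S. Sonoda. *Shallow Learning Tends to Ridgelet Transform.* Blueprint, September 27, 2026.
- [SII] S. Sonoda, I. Ishikawa, M. Ikeda. Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. arXiv:2007.03441.
- [SWLS] Z. Shang, T. Wakayama, G. Lecué, T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429.
- [TZ] R. Tuo, L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.
- [V] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
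- [WMC] G. Wang, A. Mousavi-Hosseini, L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
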